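# SERIES DENSITY ESTIMATION WITH BOUNDED MEMORY: EXACT CONSTANTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* An estimator reads $n$ observations $P$ times and keeps $M$ bits between observations. If the standardized score has squared length at most $D\le n^{1-\varepsilon}$, the Fisher information in the memory has trace at most $(2+o(1))\,nMP/\log_2(n/D)$. The constant 2 is best possible. For fixed $P$ this yields two exact first-order risks. One is the local minimax $L_1$ risk for histograms with $r\asymp n^{1/3}$ dyadic cells, near a density of bounded variation that is bounded away from zero, when $M\asymp r\log n$. The other is the minimax $L_2$ risk over a periodic Sobolev class of smoothness $s>1/2$, for all $M\gg(n/\log n)^{1/(2s+1)}$. In particular we find, to first order, the least memory with which Pinsker's constant can be attained.

*Keywords:* Orthogonal series density estimator, Haar series, recursive estimation, bounded memory, Fisher information, Pinsker's constant.

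### 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,1]$. The Haar series estimator with $r=2^m$ terms is the histogram on $r$ equal cells. Its mean is the Haar polynomial $H_rf$, obtained by averaging $f$ over each cell. Engel (1990) showed that for $r\asymp n^{1/3}$ its $L_1$ risk is $O(n^{-1/3})$ at every density of bounded variation, the random part being bounded by a multiple of $(r/n)^{1/2}\int\sqrt f$. One of his reasons for recommending the estimator was that it is cheap to update when new observations arrive.

We ask how much any estimator that works by updating has to remember, and how accurate it can be when it must remember less.

**Definition 1.** An *$(M,P)$-estimator* has a state in a set of at most $2^M$ elements, $M\ge1$. In pass $p=1,\dots,P$ it computes
$$S_i^p=\Phi_i^p(S_{i-1}^p,X_i),\qquad i=1,\dots,n,$$
where $S_0^1$ is fixed and $S_0^p=S_n^{p-1}$ for $p>1$. The estimate is a function of $S_n^P$. All maps are arbitrary measurable maps. They may depend on $n$ and on a random seed independent of the data.

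The case $P=1$ is recursive estimation. Our answers follow one rule. When about $r$ coefficients are to be estimated, $M$ bits are worth
$$\frac{2M}{\log_2(n/r)}$$
counters, each of which follows one coefficient at a time. In the problems we treat, no other use of the memory does better to first order.

Section 2 proves the inequality behind this rule (Theorem 1). Section 3 applies it to Haar series. To keep the accuracy of Engel's estimator in the local minimax sense, $MP\sim\frac r3\log_2n$ is necessary and sufficient. Below this level $\int\sqrt f$ is replaced by an explicit functional, eventually a multiple of $(\int f^{1/3})^{3/2}$ (Theorem 2). Section 4 extends the theorem of Pinsker (1980) and Efromovich and Pinsker (1982) to bounded memory (Theorem 3). Section 5 compares these results with earlier work.

Information is measured in nats, and $c,C$ denote positive constants that may change from line to line. Our lower bounds are Bayes bounds, so in proving them we may fix the seed.

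### 2. The information in a bounded memory

In this section the observations have an arbitrary common law $F$ and the estimator is deterministic. Put $\mathbf S_i=(S_i^1,\dots,S_i^P)$. A *window* is a set $W=\{a+1,\dots,b\}$, and $X_W=(X_i)_{i\in W}$. Let $\mathcal G_W$ be generated by $\mathbf S_b$ and the observations outside $W$. Let $E_W(\sigma,\tau)$ be the set of values of $X_W$ that carry the state $\sigma^p$ at time $a$ to the state $\tau^p$ at time $b$ in every pass $p$.

The first lemma is the rectangle property familiar from communication complexity.

**Lemma 1.** (i) *$\mathbf S_i$ is $\mathcal G_W$-measurable for $i\le a$ and for $i\ge b$. Given $\mathcal G_W$, the vector $X_W$ has its original law conditioned on $E_W(\mathbf S_a,\mathbf S_b)$.*

(ii) *If $W,W'$ are disjoint and $g(X_W)$, $g'(X_{W'})$ are centered square integrable vectors, then*
$$E\langle E(g\mid\mathcal G_W),E(g'\mid\mathcal G_{W'})\rangle=0.$$

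(iii) *Cut $\{1,\dots,n\}$ into windows, and let $Y$ list the $\mathbf S_i$ at their endpoints. Given $Y$, the vectors $X_W$ are independent and have the laws in* (i).

**Proof.** Fix the observations outside $W$ and a vector $\tau$. Let $\sigma^1$ be the state reached at time $a$ of the first pass. Let $\sigma^{p+1}$ be the state reached at time $a$ of pass $p+1$ when pass $p$ is continued from $\tau^p$ at time $b$. These states do not involve $X_W$. By induction on $p$, we have $\mathbf S_b=\tau$ if and only if $X_W\in E_W(\sigma,\tau)$, and in that case $\mathbf S_a=\sigma$. This gives (i). The same induction shows that $\{Y=y\}$ is a product of sets $E_W$, which gives (iii).

By (i), $E(g'\mid\mathcal G_{W'})$ is a function of the states at the endpoints of $W'$, so it is $\mathcal G_W$-measurable. Also $g$ is $\mathcal G_{W'}$-measurable. The expectation in (ii) therefore equals $E\langle g,E(g'\mid\mathcal G_{W'})\rangle=E\langle g,g'\rangle=0$. $\square$

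Let $\xi$ be a vector-valued function and $D\ge1$ a number such that
$$E\xi(X_1)=0,\qquad E\,\xi(X_1)\xi(X_1)^{\mathsf T}\preceq \mathrm{Id},\qquad |\xi(x)|^2\le D\ \text{ for all }x. \tag{1}$$

**Lemma 2.** *Let $0<\delta<1$, $n\ge3$ and $T\ge16\delta^{-2}D\ln n$. Let $G=\sum_{i\in A}\xi(X_i)$ with $|A|\le T$. Let $\mathcal G$ be independent of $X_A$, let $S$ take finitely many values, and put $e=E(G\mid\mathcal G,S)$. Then*
$$\frac{1-\delta}{2T}\,E|e|^2\le I(X_A;S\mid\mathcal G)+6Tn^{-4}.$$

**Proof.** Put $h(x)=\langle e,\xi(x)\rangle/T$. Conditionally on $(\mathcal G,S)$, apply the variational formula for relative entropy to $\sum_{i\in A}h(X_i)$, and then take expectations. Since $\int h\,dF=0$, this gives
$$\frac{E|e|^2}{T}\le I(X_A;S\mid\mathcal G)+T\,E\!\int(\exp h-1-h)\,dF. \tag{2}$$
Let $\beta=\delta T/(2D)\ge1$. Considering $|y|\le\delta$ and $|y|>\delta$ separately, we see that
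$$\exp y-1-y\le\tfrac12(1+\delta)y^2+\exp\{\beta|y|-(\beta-1)\delta\}.$$
By (1), $\int h^2dF\le|e|^2/T^2$.

For fixed $x$, the variables $\langle\xi(X_i),\xi(x)\rangle$ are centered, bounded by $D$, and have variance at most $D$. Use Jensen's inequality and then $\exp z\le1+z+z^2$ for $|z|\le1$:
$$E\exp\{\beta|h(x)|\}\le E\exp\{\beta|\langle G,\xi(x)\rangle|/T\}\le2\exp(\beta^2D/T)=2\exp(\beta\delta/2).$$
The last term of (2) is thus at most $(1+\delta)E|e|^2/(2T)+2T\exp(\delta-\beta\delta/2)$. Finally, $\beta\delta/2\ge4\ln n$. $\square$

Fix $B$ times, the *checkpoints*, the last of which is $n$. Let $Y$ list the $\mathbf S_i$ at these times, and put
$$J=E\Big|E\Big(\sum_{i=1}^n\xi(X_i)\Bigm|Y\Big)\Big|^2 .$$
If $\xi$ is the score of a regular model, the conditional expectation is the score of $Y$. So $J$ is the trace of the Fisher information in $Y$, and it dominates that in the final state.

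**Theorem 1.** *Assume* (1). *Let $0<\delta<1$, $n\ge3$, $T=\lceil16\delta^{-2}D\ln n\rceil$, and suppose that $\delta n>BT$. Then every deterministic $(M,P)$-estimator satisfies*
$$J\le\frac{1+3\delta}{1-\delta}\cdot\frac{2nMP}{\log_2(\delta n/(BT))}.$$
*In particular, if $D\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$ and $B=n^{o(1)}$, then*
$$J\le(2+o(1))\,\frac{nMP}{\log_2(n/D)}. \tag{3}$$

**Proof.** Cut the sample into consecutive batches of at most $T$ observations, so that each checkpoint ends a batch. This can be done with $m\le n/T+B$ nonempty batches. Let $G_u$ be the sum of $\xi(X_i)$ over batch $u$.

For $\ell\ge1$ let $t(u,\ell)$ be the smaller of $u+\ell-1$ and the first index $t\ge u$ of a batch ending at a checkpoint. Let $W(u,\ell)$ consist of the batches $u,\dots,t(u,\ell)$, and put
$$e_{u,\ell}=E(G_u\mid\mathcal G_{W(u,\ell)}).$$

We first show that the memory must carry information at every lag $\ell$. No checkpoint is interior to $W(u,\ell)$. By Lemma 1(i), $U=E(\sum_uG_u\mid Y)$ is therefore measurable with respect to each $\mathcal G_{W(u,\ell)}$. Hence
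$$J=\sum_uE\langle G_u,U\rangle=E\Big\langle\sum_ue_{u,\ell},\,U\Big\rangle\le J^{1/2}\Big(E\Big|\sum_ue_{u,\ell}\Big|^2\Big)^{1/2}.$$
Split the last sum into the $\ell$ residue classes of $u$ modulo $\ell$. Within a class the windows are disjoint, so the terms are orthogonal by Lemma 1(ii). The Cauchy–Schwarz inequality over the classes gives
$$\frac J\ell\le\sum_{u=1}^mE|e_{u,\ell}|^2 . \tag{4}$$

Next we show that all lags draw on the same memory. For $u\le t$ let $I_{u,t}$ be the mutual information between batch $u$ and the state vector at the end of batch $t$, given the batches before $u$ and those after $t$. The state vector takes at most $2^{MP}$ values, so the chain rule gives
$$\sum_{u\le t}I_{u,t}\le MP\ln2\qquad\text{for every }t. \tag{5}$$
Let $L=\lfloor\delta n/(BT)\rfloor\ge1$. As $\ell$ runs through $1,\dots,L$, a pair $(u,t)$ occurs as $(u,t(u,\ell))$ at most once, unless batch $t$ ends at a checkpoint. In that case it occurs at most $L$ times. Sum (4) over $\ell$, and use Lemma 2 and (5):
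$$J\sum_{\ell=1}^L\frac1\ell\le\frac{2T}{1-\delta}\big\{(m+BL)MP\ln2+6LmTn^{-4}\big\}.$$
Here $m+BL\le(1+2\delta)n/T$, and $6LmTn^{-4}\le6n^{-2}\le\delta(n/T)MP\ln2$. The harmonic sum is at least $\ln(\delta n/(BT))$. This proves the first claim. Taking $\delta=1/\ln n$ gives (3). $\square$

The upper bounds below show that the constant in (3) cannot be lowered for any fixed $P$. They share counters by the wrap-around rule of McNaughton (1959).

**Lemma 3.** *Let $n_k\le n'$ be nonnegative integers with $\sum_kn_k\le NPn'$. In $P$ passes over $n'$ observations, $N$ counters can be scheduled so that term $k$ is followed on $n_k$ distinct observations. These form at most two runs of consecutive observations, and each counter follows at most one term at a time.*

**Proof.** Place $NP$ copies of $\{1,\dots,n'\}$ end to end, one for each counter and pass. Give each term in turn the next $n_k$ positions. Since $n_k\le n'$, they lie in at most two copies and repeat no observation. $\square$

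We store integers in self-delimiting codes. An integer $z$ can be written in $O(1+\log(1+|z|))$ bits. If $|z|\le n^C$, it can also be written in $\log_2(1+|z|)+O(\log\log n)$ bits. If the stored data ever exceed $M$ bits, our estimators enter an absorbing state and return the uniform density. We call this *overflow*.

### 3. Haar series estimation in $L_1$

For a density $f$ on $[0,1]$ and $\mu>0$ define, with $0/0=0$,
$$\Lambda_\mu(f)=\min\Big\{\int_0^1\sqrt{f/t}\ :\ 0\le t\le1,\ \int_0^1t\le\mu\Big\}.$$
The value $t(x)$ will be the fraction of the sample during which the cell at $x$ has a counter. If $\mu$ is at least the measure of $\{f>0\}$, then $\Lambda_\mu(f)=\int\sqrt f$. Otherwise the minimizer is $t=\min(1,cf^{1/3})$, with $c$ chosen so that $\int t=\mu$. In particular,
$$\Lambda_\mu(f)=\mu^{-1/2}\Big(\int f^{1/3}\Big)^{3/2}\qquad\text{if }\ \mu\le\int f^{1/3}\big/\sup f^{1/3}.$$

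If $t$ is admissible and $0<\delta<1/2$, put $t_\delta=(1-2\delta)t+\delta\min(\mu,1)$. Then $t_\delta\le1$ and $\int t_\delta\le(1-\delta)\mu$. For any density $g$,
$$\int\sqrt{g/t_\delta}\le(1-2\delta)^{-1/2}\int\sqrt{f/t}+\Big(\frac{\|f-g\|_1}{\delta\min(\mu,1)}\Big)^{1/2}. \tag{6}$$
Also $\Lambda_\mu\le\min(\mu,1)^{-1/2}$, and $\Lambda_{\mu'}\le\Lambda_\mu\le(\mu'/\mu)^{1/2}\Lambda_{\mu'}$ for $\mu\le\mu'$. Hence $\Lambda_\mu(f)$ is uniformly continuous in $(\mu,f)$, for the $L_1$ distance and for $\mu$ in a compact subset of $(0,\infty)$.

**Theorem 2.** *Let $P$ be fixed, let $r=2^m\asymp n^{1/3}$, and suppose that*
$$\mu_n=\frac{2MP}{r\log_2(n/r)}\to\mu\in(0,\infty).$$

(i) *There are $(M,P)$-estimators $\tilde f_n$ such that for every $V$, uniformly over densities of total variation at most $V$,*
$$E\|\tilde f_n-H_rf\|_1\le\sqrt{\frac{2r}{\pi n}}\,\big(\Lambda_\mu(f)+o(1)\big).$$

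(ii) *Let $f_0$ be a density of bounded variation, bounded away from zero. Let $\mathcal U_n(A)$ consist of the densities $f$ that are constant on the $r$ cells and satisfy $\|f-H_rf_0\|_\infty\le A\sqrt{r/n}$. Then*
$$\lim_{A\to\infty}\liminf_{n\to\infty}\sqrt{\frac{\pi n}{2r}}\ \inf_{\tilde f}\sup_{f\in\mathcal U_n(A)}E\|\tilde f-f\|_1=\Lambda_\mu(f_0),$$
*where the infimum is over all $(M,P)$-estimators. The same holds with $\limsup$.*

**Proof of (i).** Use the first $n_0=\lfloor n/\ln n\rfloor$ observations to form a pilot histogram $f^\circ$ on $r_0\asymp r/\ln^2n$ equal dyadic cells. It occupies $O(r/\log n)$ bits. We have $\|f\|_\infty\le1+V$ and $\|H_rf-H_{r_0}f\|_1\le V/r_0$. By Bernstein's inequality, for large $n$ and with probability at least $1-n^{-2}$,
$$\|f^\circ-H_rf\|_1\le(\ln n)^3\sqrt{r/n}. \tag{7}$$

Let $\delta=1/\ln\ln n$. Take the minimizer for $\Lambda_{\mu_n}(f^\circ)$ and modify it as in (6). Call the result $t$, and let $t_k$ be its value on cell $k$. On the remaining $n'=n-n_0$ observations, apply Lemma 3 with
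$$n_k=\lfloor t_kn'\rfloor,\qquad N=\lceil(1-\delta)\mu_nr/P\rceil .$$
Write $f_k,f_k^\circ$ for the values of $H_rf,f^\circ$ on cell $k$. After $j$ observations of a run for cell $k$, the counter holds the number of hits minus $\lfloor jf_k^\circ/r\rfloor$. At the end of the run we round this number to a multiple of $\sqrt{n/r}/\ln n$, store the multiplier, and free the counter.

Put $b_k=\ln n+\sqrt{n/r}\,|f_k-f_k^\circ|$. By Bernstein's inequality, with probability at least $1-n^{-2}$ no counter for any cell $k$ ever exceeds $b_k\sqrt{n/r}$ in absolute value. On the event (7), concavity gives $\sum_k\ln b_k=O(r\log\log n)$. The counters and stored multipliers then occupy at most
$$\tfrac12N\log_2(n/r)+O(r\log\log n)\le(1-\delta)M+O(r\log\log n)$$
bits. Since $\delta M\asymp r\log n/\log\log n$, overflow has probability $O(n^{-2})$.

Estimate the probability $p_k=f_k/r$ of cell $k$ by the reconstructed count divided by $n_k$. Since $n_k\ge c\delta n$, rounding contributes $o(\sqrt{r/n})$ to the $L_1$ error. For a binomial variable $Z$ with parameters $n_k,p_k$, the normal approximation in $L_1$ (Devroye and Györfi, 1985, Chapter 5) gives
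$$E|Z/n_k-p_k|\le\sqrt{2p_k/(\pi n_k)}+C/n_k.$$
Given the pilot, the sum of these bounds is $\sqrt{2r/(\pi n)}\,\big(\int\sqrt{H_rf/t}+o(1)\big)$. By (6), (7) and the continuity of $\Lambda$, this proves (i).

**Proof of (ii).** For fixed $A$ the densities in $\mathcal U_n(A)$ have uniformly bounded variation, satisfy $H_rf=f$, and tend to $f_0$ in $L_1$. So (i) gives the upper bound.

For the lower bound let $p_k\asymp1/r$ be the cell probabilities of $f_0$. Fix $v$ and $A$. Let $h_1,\dots,h_r$ be independent $N(0,v)$ variables conditioned on $[-A,A]$. Let $f_h$ be the histogram with cell probabilities
$$q_k=\frac{p_k+h_k\sqrt{p_k/n}}{c(h)},\qquad c(h)=1+\sum_kh_k\sqrt{p_k/n}.$$
Then $f_h\in\mathcal U_n(CA)$ and $E|c(h)-1|\le\sqrt{v/n}$. An estimator $\tilde f$ defines $\tilde h_k$ by letting $p_k+\tilde h_k\sqrt{p_k/n}$ be its integral over cell $k$. Thus
$$E\|\tilde f-f_h\|_1\ge\sum_k\sqrt{p_k/n}\ E|\tilde h_k-h_k|-\sqrt{v/n}. \tag{8}$$

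Cut the sample into $B=\lfloor\ln n\rfloor$ nearly equal windows, and let $Y$ list the states at their endpoints. For the moment fix $h$ and take expectations under $f_h$. With $\mathbf 1_k$ the indicator of cell $k$, the functions $\xi_k=(\mathbf 1_k-q_k)/\sqrt{q_k}$ satisfy (1) with $D=Cr$. Put
$$Z_{kb}=n^{-1/2}\sum_{i\in\text{window }b}\xi_k(X_i),\qquad z_{kb}=E(Z_{kb}\mid Y),$$
$$Z_k=\sum_bz_{kb},\qquad J_k=\sum_bz_{kb}^2.$$
Lemma 1 and Theorem 1 give, uniformly in $h$,
$$EJ_k=EZ_k^2\le1,\qquad\sum_kEJ_k\le(\mu+o(1))\,r. \tag{9}$$

We show that the posterior law of $h_k$ is asymptotically a truncated normal law. Replacing $h_k$ by $h_k+u\in[-A,A]$ multiplies the density by $1+u_nn^{-1/2}\xi_k$, where
$$u_n=\frac{u\gamma\sqrt{nq_k}}{1+u\gamma q_k},\qquad\gamma=\frac1{\sqrt{np_k}+h_k}.$$
Here $u_n-u\to0$ uniformly. Let $L_b$ be the resulting likelihood ratio of window $b$. Expanding the product into orthogonal terms gives $E(L_b-1-u_nZ_{kb})^2\le CB^{-2}$. Hence
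$$E(L_b\mid Y)=1+u_nz_{kb}+e_b,\qquad E\Big(\sum_be_b\Big)^2=\sum_bEe_b^2\le C/B,$$
the equality following from Lemma 1. Moreover $\sum_bEz_{kb}^4\le\sum_bEZ_{kb}^4\le C(1/B+r/n)$, so $\max_b|z_{kb}|\to0$ in probability.

By Lemma 1(iii), the likelihood ratio of $Y$ is $R(u)=\prod_bE(L_b\mid Y)$. Taking logarithms, we obtain
$$R(u)-\exp(uZ_k-\tfrac12u^2J_k)\to0$$
in probability, uniformly in $h,k,u$. We have $ER(u)^2\le(1+C/n)^n$, and $Z_k,J_k$ are tight by (9). The second function is bounded on $\{|Z_k|\le C\}$. By uniform integrability, the difference also tends to zero in $L_1(du)$, in probability.

Now let $h$ be random again. The posterior law of $h_k$, given $Y$ and the other coordinates of $h$, is therefore within $o_P(1)$ in total variation of the law
$$N\Big(\frac{J_kh_k+Z_k}{J_k+1/v},\ \frac1{J_k+1/v}\Big)\quad\text{conditioned on }[-A,A].$$
This normal law has variance at most $v$. Its mean is at most $|h_k|+v|Z_k|$ in absolute value, and this exceeds $A/2$ with probability $O(A^{-2})$ for fixed $v$. Hence, uniformly in $k$ and in the estimator,
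$$E|\tilde h_k-h_k|\ge\sqrt{2/\pi}\ E(J_k+1/v)^{-1/2}-\varepsilon_v(A)-o(1),$$
where $\varepsilon_v(A)\to0$ as $A\to\infty$.

Let $\tau$ be the step function whose value on cell $k$ is $EJ_k$, now averaged also over $h$. By (9), the function $(\tau+1/v)/(1+1/v)$ is admissible for $\Lambda_{\mu+2/v}$ when $n$ is large. Jensen's inequality and (8) give
$$\sqrt{\frac{\pi n}{2r}}\ E\|\tilde f-f_h\|_1\ge(1+1/v)^{-1/2}\Lambda_{\mu+2/v}(H_rf_0)-C\varepsilon_v(A)-o(1).$$
Let $n$, then $A$, then $v$ tend to infinity. $\square$

For the Haar estimator itself the corresponding constant is $\int\sqrt{f_0}$. Under the assumptions of (ii), $\Lambda_\mu(f_0)=\int\sqrt{f_0}$ if and only if $\mu\ge1$. So in one pass its accuracy costs $\frac r3\log_2n$ bits to first order. This is half of what the plain cell counts occupy. The final estimate in (i) occupies only $o(r\log n)$ bits.

### 4. The minimax risk in $L_2$

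Let $1,\varphi_1,\varphi_2,\dots$ be the real orthonormal trigonometric system on $[0,1)^d$, listed in cosine–sine pairs by increasing frequency. Let the weights $w_k>0$ be equal within pairs and satisfy $w_k/k^s\to1$, where $s>1/2$. Let $\mathcal F$ be the class of densities
$$f=1+\sum_k\theta_k\varphi_k\qquad\text{with}\qquad\sum_kw_k^2\theta_k^2\le Q.$$
A periodic Sobolev ball of order $\alpha>d/2$ has this form with $s=\alpha/d$, after rescaling $Q$. The members of $\mathcal F$ are uniformly bounded. Put
$$R_n(M,P)=\inf_{\tilde f}\sup_{f\in\mathcal F}E\|\tilde f-f\|_2^2,$$
where the infimum is over $(M,P)$-estimators.

For $\nu\ge0$ and $0\le y<1$ define
$$\lambda(y)=1-y^s,\qquad\rho(y)=\max(\lambda(y),\nu),\qquad\kappa(\nu)=\Big(\int_0^1(1-\lambda)\rho\Big)^{-1/(2s+1)}.$$
The function $\nu\mapsto\kappa(\nu)\int_0^1\lambda/\rho$ decreases continuously and strictly from
$$\kappa_0=\kappa(0)=\big((s+1)(2s+1)/s\big)^{1/(2s+1)}$$
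to zero. For $0<\mu<\kappa_0$ let $\nu$ solve $\kappa(\nu)\int_0^1\lambda/\rho=\mu$. For $\mu\ge\kappa_0$ let $\nu=0$. Define
$$\Gamma(\mu)=\kappa(\nu)\int_0^1\rho .$$
For $\mu\ge\kappa_0$ this is Pinsker's constant
$$\Gamma_0=(2s+1)^{1/(2s+1)}\big(s/(s+1)\big)^{2s/(2s+1)}.$$
For $\mu\le s(s+1)^{-2s/(2s+1)}$ we have $\nu\ge1$, and
$$\Gamma(\mu)=(s+1)\Big(\frac{s}{(s+1)^2\mu}\Big)^{s/(s+1)}.$$

**Theorem 3.** *Fix $s>1/2$, $Q>0$ and $P$. Suppose that $M/(n/\log n)^{1/(2s+1)}\to\infty$. Put*
$$K_n=(nQ)^{1/(2s+1)},\qquad\mu_n=\frac{2MP}{K_n\log_2(n/K_n)}.$$
*Then*
$$R_n(M,P)=(1+o(1))\,\Gamma(\mu_n)\,\frac{K_n}{n}.$$

**Proof.** Let $\nu$ correspond to $\mu_n$. Put $\bar\nu=\max(\nu,1)$, $K=\kappa(\nu)K_n$ and $t=\lambda/\rho$. The claimed risk is $(K/n)\int\rho$. From the definitions,
$$QK^{-2s}=\frac Kn\int(1-\lambda)\rho,\qquad K\int t\le\mu_nK_n, \tag{10}$$
with equality in the second relation if $\nu>0$. The integrals $\int\rho$ and $\int(1-\lambda)\rho$ are of order $\bar\nu$. We have $t\le1/\bar\nu$ and $\int t\asymp1/\bar\nu$.

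For $\nu\ge1$ we have $\nu\asymp\mu_n^{-(2s+1)/(2s+2)}$. So the assumption on $M$ gives $\bar\nu=o(\log n)$. It follows that
$$K=o(M),\qquad K_n/\log n\le K\le CK_n,\qquad K\sqrt{\bar\nu/n}\to0 \tag{11}$$
for large $n$. The last relation uses $s>1/2$.

*Lower bound.* Fix a small $\varepsilon>0$ and put $v(y)=\rho(y)/y^s$. Let the $\eta_k$ be independent, with a common smooth compactly supported density of mean zero, variance one and Fisher information at most $1+\varepsilon$. Put
$$\theta_k=\big((1-\varepsilon)v(k/K)/n\big)^{1/2}\eta_k\qquad\text{for }\varepsilon K<k<K,$$
and $\theta_k=0$ otherwise. By (11), the resulting functions $f_\theta$ tend to 1 uniformly, so they are densities for large $n$.

By (10), the sum $\sum w_k^2\theta_k^2$ has mean at most $(1-\varepsilon+o(1))Q$. Its terms are independent and $O(1/K)$. Thus $f_\theta\in\mathcal F$ with probability tending to one. We may clip each estimate $\tilde\theta_k$ to the range of $\theta_k$, after which the loss in these coordinates is $O(K\bar\nu/n)$. It therefore suffices to bound the Bayes risk.

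The scores are $\varphi_k/f_\theta$. Multiplied by $(\min f_\theta)^{1/2}$, they satisfy (1) with $D=CK$. Let $I_k$ be the Fisher information about $\theta_k$ in the final state, averaged over the prior. It is at most $(1+o(1))n$. Together with Theorem 1, this lets us write $I_k\le(1+o(1))n\tau_k$, where
$$0\le\tau_k\le1,\qquad\sum_k\tau_k\le\mu_nK_n .$$
The van Trees inequality (Gill and Levit, 1995) states that the Bayes mean squared error is at least the reciprocal of $I_k$ plus the Fisher information of the prior. So the Bayes risk is at least
$$\frac{1-C\varepsilon-o(1)}{n}\sum_{\varepsilon K<k<K}\frac{v(k/K)}{1+\tau_kv(k/K)} .$$
The function $\tau\mapsto v/(1+\tau v)$ is convex. At $\tau=t$ it has value $\rho$ and slope $-\rho^2$. Hence for $0\le\tau\le1$,
$$\frac v{1+\tau v}\ge\rho-\rho^2(\tau-t)\ge\rho-\nu^2(\tau-t).$$
The second step holds because either $\rho=\nu$, or $t=1$ and $\rho\ge\nu$. If $\nu>0$, then (10) gives
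$$\sum_{\varepsilon K<k<K}\big(\tau_k-t(k/K)\big)\le(\varepsilon+o(1))K/\bar\nu .$$
In all cases the Bayes risk is therefore at least $(1-C\varepsilon-o(1))(K/n)\int\rho$, with $C$ independent of $\varepsilon$. Let $\varepsilon\to0$.

*Upper bound.* Fix a small $\delta>0$ and put $\lambda_k=(1-w_k/K^s)_+$. Only the $(1+o(1))K$ terms with $\lambda_k>0$ are used. For these put
$$t_k=(1-2\delta)\frac{\lambda_k}{\max(\lambda_k,\nu)}+\delta\int t .$$
Then $t_k\le1$, $c\delta/\bar\nu\le t_k\le C/\bar\nu$, and $\sum t_k\le(1-\delta+o(1))\mu_nK_n$.

Read the data in batches of $T=\lceil K/\ln n\rceil$ observations. Keep the current batch in a buffer, with precision $n^{-3}$. This takes $O(K)$ bits. It changes each $\varphi_k(X_i)$ by $O(n^{-2})$, which affects none of the estimates below. Apply Lemma 3 to the batches, with $N=\lceil\sum t_k/P\rceil$ counters. Term $k$ receives $\lfloor t_k\lfloor n/T\rfloor\rfloor$ batches, that is, $n_k=(1+o(1))t_kn$ observations.

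At the end of a batch, each counter in use computes the sum of its $\varphi_k(X_i)$ over the batch. It rounds this sum to one of the two adjacent multiples of $\delta\sqrt T$, at random and without bias, and adds it to its total. At the end of a run the total is rounded in the same way to a multiple of $\delta\sqrt{n_k}$. The multiplier is stored and the counter is freed. Let $\hat\theta_k$ be the sum of the stored totals for term $k$, divided by $n_k$. The estimate is
$$\tilde f=1+\sum_k\lambda_k\hat\theta_k\varphi_k.$$

Suppose first that memory is unlimited. The squared bias is at most $QK^{-2s}$. Rounding adds at most $\delta^2/n_k$ to the variance of $\hat\theta_k$. Within a pair, $\lambda_k$ and $n_k$ are equal and the two squares $\varphi_k^2$ add up to 2. The total variance is therefore at most
$$(1+\delta^2)\sum_k\frac{\lambda_k^2}{n_k}\le(1+C\delta+o(1))\frac Kn\int\lambda\rho .$$
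By (10), the risk is at most $(1+C\delta+o(1))(K/n)\int\rho$.

It remains to bound the probability of overflow. In the following estimates constants may depend on $\delta$. Since $n_k\le Cn/\bar\nu$ and $k\le2K$ for the terms in use,
$$1+\sqrt{n_k}\,|\theta_k|\le(2K/k)^s\big(1+C\sqrt{n/\bar\nu}\,K^{-s}w_k|\theta_k|\big).$$
Take logarithms and sum. The Cauchy–Schwarz inequality and (10) give
$$\sum_k\ln(1+\sqrt{n_k}\,|\theta_k|)\le CK+C\big(K\cdot nQK^{-2s}/\bar\nu\big)^{1/2}\le CK. \tag{12}$$

By Hoeffding's inequality, with probability at least $1-n^{-2}$ every running total for every term $k$ is at most $n_k|\theta_k|+\sqrt{n_k}\ln n$ in absolute value. By (11) and (12), the counters, written in units of $\delta\sqrt T$, then occupy at most
$$N\{\tfrac12\log_2(n/T)+O(\log\log n)\}+O(K)\le(1-\delta+o(1))M$$
bits.

For the finished runs, let $\zeta_j$ be the total of run $j$ before its last rounding, centered and divided by $\sqrt{n_k}$, where $k$ is its term. There are $O(K)$ runs. For any choice of signs, the sampling part of $\sum_j\pm\zeta_j$ is a sum of independent centered variables, one for each observation. They are bounded by $CK\sqrt{\bar\nu/n}=o(1)$. Their total variance is $O(K)$, because $f$ is bounded and the $\varphi_k$ are orthonormal. Given the data, the rounding part is a sum of independent centered variables whose squared ranges add up to $O(K)$. Thus $E\exp(\sum_j\pm\zeta_j)\le\exp(CK)$.

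Summing over the signs shows that $\sum_j|\zeta_j|\le C'K$ with probability at least $1-\exp(-K)$. On this event, by (12), all stored multipliers together occupy $O(K)=o(M)$ bits. So overflow has probability $O(n^{-2})$, and the loss on overflow is bounded. Let $\delta\to0$. $\square$

Pinsker's estimator uses asymptotically $\kappa_0K_n$ terms. Each of them has to be paid for in full.

**Corollary 1.** *For fixed $s>1/2$, $Q$ and $P$, we have $R_n(M,P)\sim\Gamma_0K_n/n$ if and only if*
$$MP\ge(1-o(1))\,\frac{s}{2s+1}\,\kappa_0K_n\log_2n .$$

**Proof.** The condition says that $\liminf\mu_n\ge\kappa_0$. It is sufficient by Theorem 3 and the continuity of $\Gamma$. For $\mu<\kappa_0$ we have $\nu>0$, and with $\kappa=\kappa(\nu)$,
$$\Gamma(\mu)=\kappa^{-2s}+\kappa\int\lambda\rho>\min_{x>0}\Big(x^{-2s}+x\int\lambda^2\Big)=\Gamma_0 .$$
Since $R_n(M,P)$ is nonincreasing in $M$, Theorem 3 also gives necessity. $\square$

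### 5. Comparison with earlier results

In nonparametric regression, Zhang and Simon (2022) attain the minimax rate recursively with $O(n^{1/(2s+1)}\log^3n)$ bits. They show that order $n^{1/(2s+1)}$ is necessary. Quan and Lin (2024) obtain optimal one-pass rates when memory is counted in storage units.

Zhu and Lafferty (2018) found the analogue of Pinsker's constant when the *final estimate* must be stored in a given number of bits and the computation is unrestricted. Their transition occurs at order $n^{1/(2s+1)}$ bits. Ours occurs at order $n^{1/(2s+1)}\log n$, where the cost of storing the answer is negligible. Wu, Wang and Deng (2026) exhibit such a gap, up to constant factors, for streaming estimation of a $d$-dimensional mean. At a fixed small risk and the optimal sample size they need order $d\log d$ bits, while the answer takes order $d$.

The closest predecessors of Theorem 1 concern the coin problem. Braverman, Garg and Woodruff (2020) proved that the majority of $n$ random bits requires $\Omega(\log n)$ bits of memory in one pass. Braverman et al. (2024) proved $\Omega((\log n)/P)$ for $P$ passes. Both papers also treat many coins at once. The idea of charging the memory for what it knows about each earlier input, as in (5), is theirs. Bounds on the Fisher information of quantized data, in the spirit of Lemma 2, appear in Barnes, Han and Özgür (2020).

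What we add is the exact constant. It comes from (4), which loses nothing at any lag, and it is what makes first-order risk calculations possible. We know of no earlier exact minimax constant for density estimation in which the working memory is the binding constraint.

### 6. Final remarks

(1) Theorem 1 is not restricted to densities. Consider a regular model with a fixed number $k$ of parameters, bounded scores and nonsingular information. If the final state retains a fraction $1-o(1)$ of the Fisher information matrix at even one parameter value, then $MP\ge(k/2-o(1))\log_2n$. Likewise, estimating a sum of $n$ fair signs with mean squared error $o(n)$ requires $MP\ge(1/2-o(1))\log_2n$. For $P=1$ this is attained by a counter confined to $\pm\sqrt n\ln n$.

(2) Some lower bound on $M$ is needed in Theorem 3. The metric entropy of $\mathcal F$ forces a risk of at least $cM^{-2s}$, and this exceeds our formula when $M=o((n/\log n)^{1/(2s+1)})$. At the boundary order, counters and stored results compete for the same bits. We have not determined the constant there.

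(3) Theorem 2 identifies the exact random part of the error at resolution $r$. It does not give a minimax constant for a whole ball of densities of bounded variation. All our estimators use $n$, and the one in Theorem 3 also uses $s$ and $Q$.
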